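# Selective parallel recall at high storage in the Ghatak-Sherrington neural networks: integer versus half-integer spin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbian networks with diluted patterns can recall several patterns at once. We ask whether a fully connected network can hold a prescribed, diverging set of patterns, and no others, while storing a number proportional to its size. We study the Hebbian Ghatak-Sherrington networks of spin $S$, which include the Blume-Emery-Griffiths network ($S=1$). There are $N$ neurons and $\alpha N$ patterns of activity $N^{-\gamma}$, of which $\lambda N^\gamma$ are cued, with $0<\gamma<1$ and $\lambda$ small.

For integer $S$ we find the boundary of the recall phase in the load-temperature plane, to leading order as $\lambda\to0$. Inside this phase, Glauber dynamics started in local equilibrium keeps every cued pattern on, and every other pattern off, for $\exp(cN^{1-\gamma})$ sweeps. This is proved at positive reduced temperature for all integer $S$, and also at zero temperature for $S=1$. Outside the phase, the dynamics leaves a small neighbourhood of the cue in less than one sweep on average. For half-integer $S$, on the same scales of load and temperature, the uncued patterns produce macroscopic crosstalk within a bounded mean number of sweeps, from any initial state. Replica symmetry is never assumed.

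## 1 Introduction

Statistical mechanics describes an associative memory through the long-lived states of its dynamics. In the Hopfield model a retrieval state carries one pattern, and such states survive up to a load proportional to the number of neurons [1, 2]. When patterns have blank entries, the neurons left unused by one pattern can serve another. This is the origin of multitasking networks [3].

Combining multitasking with high storage has proved difficult. For binary neurons and pattern activity $N^{-\gamma}$, $0<\gamma<1$, replica calculations find parallel recall at sublinear load and a spin glass at linear load [4]. They recover parallel recall at linear load by passing to finite connectivity [5].

Albanese, Alessandrelli, Barra and Cirillo [6] extended this programme to the Blume-Emery-Griffiths (BEG) network [7] and to a graded version of it, the Hebbian Ghatak-Sherrington (GS) network. They treat serial recall at high storage and parallel recall at sublinear storage. Parallel recall at high storage is left to future work on finite connectivity. They also observe that, at low load, multitasking is more robust for half-integer spin, where neurons have no silent state.

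We show that the same Hamiltonian already supports parallel recall at high storage, with no added threshold and no change of architecture. The recall is *selective*: a chosen set of patterns is held and all the others stay off. For this task the roles of the two families are exchanged. Integer spins have a recall phase, whose boundary we compute when the cued patterns occupy a small fraction of the neurons. Half-integer spins cannot keep the crosstalk small in that regime.

The closest earlier predictions are heuristic. They concern the capacity for single sparse patterns with a tuned threshold [8], the stability of unions of finitely many sparse patterns [9], and the compositional phase of Boltzmann machines with thresholded hidden units [10]. Rigorous work on BEG and sparse networks has studied the stability of single patterns [11, 12, 13], and [14] constructs finite mixtures in Hopfield models. Heusel and Löwe [12] noticed that one very sparse pattern generates too weak a threshold in the BEG network. Our recall phase arises because the thresholds generated by many patterns add up.

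The main obstacle is that a pattern occupies only $o(N)$ neurons. It can switch on or off inside any macroscopic Hamming ball, and without changing the free energy per neuron. Hence neither barrier estimates of Newman's type [2] nor free energy formulas such as [15] control individual overlaps. We truncate the interaction of the uncued patterns and prove that the truncation is almost never active. At zero temperature this requires a bound on the local fields in a ground state. We obtain it by exchanging pattern entries between wrong neurons and correct ones, a device related to the shadow samples of learning theory [16].

Section 2 introduces the networks and states the phase diagram. Section 3 treats integer spin and Section 4 half-integer spin. Section 5 lists what remains open, and Appendix A contains the estimates on the disorder.

## 2 Generalities

### 2.1 The Ghatak-Sherrington and Blume-Emery-Griffiths neural networks

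**Definition 1 (Hamiltonian [6]).** Let $2S$ be a positive integer and $\Omega=\{-1+k/S:k=0,\dots,2S\}$. The entries $\xi_i^\mu$, $i\le N$, $\mu\le K$, are independent. Each is $0$ with probability $1-a$ and is otherwise uniform on $\Omega\setminus\{0\}$. Let $\kappa_p$ be the $p$-th absolute moment of this uniform law, and set
$$\mathcal N_1=a\kappa_2,\qquad \eta_i^\mu=(\xi_i^\mu)^2-\mathcal N_1,\qquad \mathcal N_2=a\kappa_4-a^2\kappa_2^2 .$$
For $\sigma\in\Omega^N$, the Mattis magnetizations and the Hamiltonian are
$$m_\mu=\frac{1}{N\mathcal N_1}\sum_i\xi_i^\mu\sigma_i,\qquad M_\mu=\frac1{N\mathcal N_2}\sum_i\eta_i^\mu\sigma_i^2,\qquad H=-\frac N2\sum_\mu\big(\mathcal N_1m_\mu^2+\mathcal N_2M_\mu^2\big).$$
The BEG network is the case $S=1$. Note that $0\in\Omega$ exactly when $S$ is an integer.

**Definition 2 (Dynamics).** An update picks a uniform site and resamples it from the Gibbs measure $\propto e^{-\beta H}$, given the other sites. A sweep is $N$ updates. At $\beta=\infty$, measures and transition probabilities are defined as limits. A local minimum is a configuration whose energy no single-site change lowers.

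### 2.2 Selective recall

**Definition 3 (Cue and crosstalk).** A cue is a deterministic set $\mathcal C$ of $L\ge1$ pattern labels. Put
$$\alpha=K/N,\qquad d=aN,\qquad \lambda=aL,\qquad \ell=\log(1/\lambda).$$
The crosstalk of a configuration is
$$\mathcal X(\sigma)=\max\Big\{\max_{\nu\notin\mathcal C}|m_\nu|,\ \Big(a\sum_{\nu\notin\mathcal C}m_\nu^2\Big)^{1/2}\Big\}.$$
For integer $S$, let $\zeta_i$ be the sign of the first non-blank cued entry at site $i$, and let $\zeta_i=0$ if there is none. About $\lambda N$ neurons are active in $\zeta$. Its neighbourhood is
$$\mathcal B=\{\sigma:\ \#\{i:\sigma_i\ne\zeta_i\}\le\rho\lambda N\},\qquad \rho=\ell^{-6}.$$

**Definition 4 (Control parameters).** Let $\Delta=\lambda\kappa_2^2/\kappa_4$. The reduced load and the reduced temperature are
$$u=\frac{2(1+S^2)\,\alpha\lambda\ell}{\Delta^2},\qquad T=\frac{S^2\ell}{\beta\Delta}. \tag{2.1}$$
We also define
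$$I(u,T)=\sup_{0\le y\le 1/T}\Big(y-\frac{uy^2}4\Big)=\begin{cases}1/u,&u\ge2T,\\ 1/T-u/(4T^2),&u<2T.\end{cases}$$
For $u>0$, the sign of $I-1$ is that of $u_c(T)-u$, where
$$u_c(T)=\begin{cases}1,&0\le T\le1/2,\\ 4T(1-T),&1/2\le T\le1,\\ 0,&T\ge1.\end{cases}$$

**Remark 1 (Signal and noise).** These parameters have a simple heuristic meaning. Through the $\eta$-dependent term, the cued patterns charge a silent neuron an energy $\Delta s^2$ for moving to level $s$. The uncued patterns add a noise of variance $\alpha\lambda(s^2+s^4)$. If this noise were Gaussian and free of feedback, the level $s=1/S$ would be excited with probability about $\lambda^{I}$. Recall requires this to be much smaller than $\lambda$.

### 2.3 Integer versus half-integer spin

**Theorem 1 (Phase diagram at high storage).** *Fix $S$, $\gamma\in(0,1)$, $u>0$ and $T>0$. If $S=1$, then $T=0$ is also allowed. Let $\lambda>0$ be sufficiently small and fixed, and define $\alpha,\beta$ by (2.1). Take $a=N^{-\gamma}$, $K=\lceil\alpha N\rceil$ and a cue of $\lceil\lambda N^\gamma\rceil$ patterns. With probability tending to one as $N\to\infty$, the following hold.*

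*(a) Let $S$ be an integer and $u<u_c(T)$. There is a set $\mathcal V\subset\mathcal B$ containing $\zeta$ on which every cued pattern has $m_\mu\ge1/2$ and $\mathcal X\le2\lambda$. Started from the Gibbs measure conditioned on $\mathcal V$, the dynamics stays in $\mathcal V$ for $\exp(cN^{1-\gamma})$ sweeps with probability tending to one, where $c=c(\lambda)>0$. If $\gamma<1/2$, this holds for all cues of that size simultaneously.*

*(b) Let $S$ be an integer and $u>u_c(T)$. From every point of $\mathcal B$, the mean exit time from $\mathcal B$ is less than one sweep.*

*(c) Let $S$ be a half-integer. From every configuration, the mean time to reach $\mathcal X>c_0$ is at most $32S^2/\alpha$ sweeps. Here $c_0>0$ does not depend on $\lambda$ or $N$.*

For integer $S$ the critical load is therefore, to leading order,
$$\alpha_c=u_c(T)\,\frac{\kappa_2^4}{2(1+S^2)\kappa_4^2}\,\frac{\lambda}{\log(1/\lambda)} .$$
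The middle factor equals $1/4$ for the BEG network and behaves as $25/(162S^2)$ for large $S$.

Theorem 1 follows from Theorems 2, 3 and 4 below, which also allow $\lambda$ to depend on $N$. They all use the following hypothesis.

**Assumption 1.** $N\ge3$, $K\le N$ and $\lambda d\ge(\log N)^{10}$.

It implies $1/\lambda\le d\le N$ and
$$Q:=\lambda d\,\ell^{-8}\ge(\log N)^2 .$$
From now on $\varepsilon\in(0,1/2]$ is fixed, and $c,C>0$ depend only on $S$ and $\varepsilon$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\lambda\to0$, uniformly in the other parameters.

## 3 Parallel processing in the high load regime: integer spin

Throughout this section $S$ is an integer.

### 3.1 The recall phase

**Theorem 2.** *Let Assumption 1 hold, with $\lambda\le\lambda_0(S,\varepsilon)$ and $I(u,T)\ge1+\varepsilon$. Suppose that $T\ge\varepsilon$, or that $S=1$ and $T\ge0$. With probability at least $1-e^{-Q}$ there is a set $\mathcal V\subset\mathcal B$ containing $\zeta$ with the following properties.*

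*(a) On $\mathcal V$, every cued pattern satisfies $|m_\mu-\kappa_1/\kappa_2|\le\varepsilon$ and $|M_\mu-\kappa_2/\kappa_4|\le\varepsilon$. Moreover $\mathcal X\le\lambda$, and $|M_\nu|\le\lambda$ for every uncued pattern.*

*(b) Started from the Gibbs measure conditioned on $\mathcal V$, the dynamics stays in $\mathcal V$ for $e^Q$ sweeps with probability at least $1-e^{-Q}$.*

*(c) If $S=1$ and $T=0$, then $\mathcal V$ contains a local minimum of $H$.*

The proof rests on two lemmas, for which we need some notation. For $r=1,2$ set
$$X^\mu_{i,1}=\xi_i^\mu\sqrt{a/\mathcal N_1},\qquad X^\mu_{i,2}=\eta_i^\mu\sqrt{a/\mathcal N_2},\qquad Y_r^\mu(\sigma)=\sum_iX_{i,r}^\mu\,\sigma_i^{\,r},$$
so that $-H=\frac1{2d}\sum_{\mu,r}(Y_r^\mu)^2$. The pairs $X_i^\mu$ are independent, centred and bounded by $C$, with covariance $a$ times the identity. A blank entry has $|X_i^\mu|\le Ca$. By Taylor expansion,
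$$\mathbb E\,e^{v\cdot X_i^\mu}\le\exp\Big(\frac{1+o(1)}2\,a|v|^2\Big)\qquad\text{for }v\in\mathbb R^2,\ |v|=o(1). \tag{3.1}$$

We use the scales
$$\theta=\lambda\ell^{-2},\qquad n=\theta d,\qquad b=\lceil\lambda d\,\ell^{-7}\rceil,\qquad\bar\alpha=\max(\alpha,\lambda/\ell).$$
Note that $\log N=o(Q)$ and $Q=o(b)$. Let $\psi$ be the Huber function, defined by $\psi(0)=0$ and $\psi'(x)=\max(-n,\min(x,n))$. The clipped uncued overlaps are
$$z_r^\nu(\sigma)=\psi'(Y_r^\nu(\sigma))/d\in[-\theta,\theta],\qquad\nu\notin\mathcal C .$$
We write $z_r=(z_r^\nu)_\nu$ and $z=(z_1,z_2)$, with Euclidean norms. Let $A_\mu$ be the support of $\xi^\mu$. Let $V_0,V_1,V_2$ be the sets of sites lying in no cued support, in exactly one, and in at least two.

**Lemma 1.** *Under Assumption 1 and for small $\lambda$, the following event $\mathcal E$ has probability at least $1-e^{-cb}$.*

*(i) $|V_1|=(1+O(\ell^{-2}))\lambda N$ and $|V_2|\le\rho\lambda N/4$. Each cued pattern takes each non-zero value $(1+o(1))d/(2S)$ times, both on the whole network and on $V_1$.*

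*(ii) For every $\nu\notin\mathcal C$ we have $|A_\nu|\le2d$, $|A_\nu\cap V_2|\le n/\ell$ and $|Y_r^\nu(\zeta)|\le n/2$. The family $(\zeta_j\xi_j^\nu)_{j\in V_1}$ takes each non-zero value $(1+o(1))\lambda d/(2S)$ times.*

*(iii) For every $\sigma\in\mathcal B$ and $r=1,2$,*
$$a|z(\sigma)-z(\zeta)|^2\le C\theta\bar\alpha, \tag{3.2}$$
$$a|z_r(\sigma)|^2=\alpha\lambda+O(\bar\alpha\lambda/\ell), \tag{3.3}$$
$$\sum_{\nu\notin\mathcal C}|Y_r^\nu(\sigma)|\,\mathbf 1\{|Y_r^\nu(\sigma)|>n\}\le C\rho\ell\lambda N. \tag{3.4}$$

The proof is in Appendix A. Under the hypotheses of Theorem 2 we have $u\le1$, so $\bar\alpha\le C\lambda/\ell$.

The *errors* of $\sigma$ are the sites $i\in V_0\cup V_1$ with $\sigma_i\ne\zeta_i$. Let $\mathcal D$ be the set of configurations with at most $\rho\lambda N/4$ errors in total and at most $\rho d$ errors in each cued support. This set depends only on the cued patterns, and correcting an error never leads out of it. When (i) holds, $\mathcal D\subset\mathcal B$ and
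$$m_\mu=\kappa_1/\kappa_2+o(1),\qquad M_\mu=\kappa_2/\kappa_4+o(1)\qquad(\sigma\in\mathcal D,\ \mu\in\mathcal C). \tag{3.5}$$
Let $\tilde H$ be obtained from $H$ by replacing $(Y_r^\nu)^2/2$ with $\psi(Y_r^\nu)$ for every $\nu\notin\mathcal C$. Let $\pi$ be the Gibbs measure of $\tilde H$ on $\mathcal D$.

**Lemma 2.** *Assume the hypotheses of Theorem 2. Condition on cued patterns satisfying (i), and on at most one uncued pattern. Denote the conditional expectation by $\mathbb E'$. Let $B$ be a set of $b$ sites and let $\tau\in\Omega^B$, with $\tau_i\ne\zeta_i$ for all $i\in B$. Suppose that either $B\subset V_1$, or $B\subset V_0$ and $\tau$ is constant. Then*
$$\mathbb E'\big[\mathbf 1_{\mathcal E}\,\pi(\sigma_B=\tau)\big]\le\lambda^{(1+\varepsilon/2)b}.$$

*Proof of Theorem 2.* Fix a partition of the sites into at most $1/a$ blocks of size at most $2d$. Call *test sets* these blocks and the $K$ supports $A_\mu$. There are at most $2N$ of them, and on $\mathcal E$ each has size at most $2d$.

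Put $b_1=(2S+1)b$. By the pigeonhole principle, a test set with $b_1$ errors contains a pair $(B,\tau)$ as in Lemma 2. A given test set contains at most $(Cd/b)^b\le(C\ell^7/\lambda)^b$ such pairs. Let $\mathcal K$ be the set of $\sigma\in\mathcal D$ with fewer than $b_1$ errors in every test set. We apply Lemma 2, conditioning on $\xi^\nu$ when the test set is an uncued support $A_\nu$. This gives
$$\mathbb E[\mathbf 1_{\mathcal E}\,\pi(\mathcal K^c)]\le2N(C\ell^7\lambda^{\varepsilon/2})^b\le e^{-b}.$$
Hence, with probability at least $1-e^{-Q}$, the event $\mathcal E$ holds and $\pi(\mathcal K^c)\le e^{-b/2}$.

Define
$$\mathcal V=\{\sigma\in\mathcal D:\ |Y_r^\nu(\sigma)|\le n\text{ for all }\nu\notin\mathcal C,\ r=1,2\}.$$
It contains $\zeta$ by (ii). Property (a) follows from this definition, (3.3) and (3.5). On $\mathcal V$ we have $\tilde H=H$.

Let $\sigma$ differ from a point of $\mathcal K$ in at most one site. It has at most $b_1\le\rho d$ errors in each test set, and at most $b_1/a\le\rho\lambda N/4$ errors in total. Thus $\sigma\in\mathcal D$. By (ii),
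$$|Y_r^\nu(\sigma)|\le n/2+C(b_1+n/\ell+a\rho\lambda N)\le n .$$
So $\mathcal K$ and all its neighbours lie in $\mathcal V$.

It follows that $\pi(\cdot\mid\mathcal V)$ is the true Gibbs measure conditioned on $\mathcal V$, and that it gives mass at most $e^{-b/2}$ to $\mathcal V\setminus\mathcal K$. It is stationary for the dynamics in which moves out of $\mathcal V$ are rejected. That dynamics agrees with the true one until its first visit to $\mathcal V\setminus\mathcal K$. The probability of such a visit within $e^Q$ sweeps is at most $(Ne^Q+1)e^{-b/2}\le e^{-Q}$. This proves (b).

At $\beta=\infty$ the measure $\pi$ is uniform on the minimizers of $\tilde H$ in $\mathcal D$. One of them lies in $\mathcal K$, and it is a local minimum of $H$. This proves (c). ∎

*Proof of Lemma 2, first step.* We may take $\beta<\infty$, since the bounds for $S=1$ will be uniform in $\beta$ and pass to the limit. Call *free* the patterns on which we have not conditioned. Until the end of Section 3.3, the vectors $z$ and $Y$ include only free patterns. The upper bounds in (iii) remain valid for them.

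Write $-\tilde H=G_0+G$, where $G=d^{-1}\sum_{\nu\text{ free},\,r}\psi(Y_r^\nu)$. Then $G_0$ is not random. Let $\Sigma=\{\sigma\in\mathcal D:\sigma_B=\tau\}$, which we may assume non-empty. For $\sigma\in\Sigma$, let $\bar\sigma\in\mathcal D$ be $\sigma$ with $\zeta$ restored on $B$.

By convexity, the cued patterns contribute to $G_0(\sigma)-G_0(\bar\sigma)$ at most
$$\sum_{i\in B}\sum_{\mu\in\mathcal C}\big[\xi_i^\mu m_\mu(\sigma)(\tau_i-\zeta_i)+\eta_i^\mu M_\mu(\sigma)(\tau_i^2-\zeta_i^2)\big].$$
The conditioned uncued pattern contributes at most $C\theta b$. By (3.5) we get $G_0(\sigma)-G_0(\bar\sigma)\le-gb$, with $g$ as follows.

- If $B\subset V_0$ and $\tau\equiv s$, then $g=(1-o(1))\Delta s^2$.
- If $B\subset V_1$, then $g=c$. Indeed, the pattern covering $i$ has $\xi_i^\mu(\tau_i-\zeta_i)\le-S^{-2}$, while $\sum_{\mu\in\mathcal C}\eta_i^\mu M_\mu>0$ and $\tau_i^2\le\zeta_i^2$.

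Consequently $\pi(\sigma_B=\tau)\le e^{\beta(F-gb)}$, where
$$F=\frac1\beta\log\frac{\sum_{\sigma\in\Sigma}e^{\beta G_0(\sigma)+\beta G(\sigma)}}{\sum_{\sigma\in\Sigma}e^{\beta G_0(\sigma)+\beta G(\bar\sigma)}} .$$
A probability is at most one, so also $\pi(\sigma_B=\tau)\le e^{t(F-gb)}$ for $0\le t\le\beta$.

Let $y$ be the smallest root of $y-uy^2/4=1+\varepsilon$. Then $1\le y\le4$ and $y\le1/T$. Choose $t=y\ell/(\Delta s^2)$ if $B\subset V_0$, and $t=\ell/\Delta$ if $B\subset V_1$. In both cases $\ell/\Delta\le t\le\min(\beta,C\ell/\lambda)$. We claim that
$$\frac1b\log\mathbb E'[\mathbf 1_{\mathcal E}e^{tF}]\le\begin{cases}\frac12t^2\alpha\lambda(s^2+s^4)+o(\ell),&B\subset V_0,\\ C\ell,&B\subset V_1.\end{cases} \tag{3.6}$$
This implies the lemma. In the first case $|s|\ge1/S$, so the total exponent per site is at most $-\ell(y-uy^2/4)+o(\ell)$. In the second case it is at most $C\ell-c\ell/\lambda$. The next two subsections prove (3.6).

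### 3.2 Ghatak-Sherrington model: positive temperature

Suppose $T\ge\varepsilon$, so that $\beta\le Ct$. Let $\sigma^\circ$ be $\sigma$ with the sites of $B$ set to zero. Let $\langle\cdot\rangle_\circ$ be the average over $\Sigma$ with weights $e^{\beta G_0(\sigma)+\beta G(\sigma^\circ)}$. It does not depend on the free entries at the sites of $B$. Put
$$w_r^\nu=\sum_{i\in B}X_{i,r}^\nu\tau_i^{\,r},\qquad \bar w_r^\nu=\sum_{i\in B}X^\nu_{i,r}\zeta_i^{\,r},\qquad \bar z=\langle z(\sigma^\circ)\rangle_\circ,\qquad z'=z(\sigma^\circ)-\bar z .$$
Since $0\le\psi''\le1$,
$$G(\sigma)\le G(\sigma^\circ)+z(\sigma^\circ)\cdot w+\frac{|w|^2}{2d},\qquad G(\bar\sigma)\ge G(\sigma^\circ)+z(\sigma^\circ)\cdot\bar w .$$
Jensen's inequality in the denominator of $F$ then gives
$$F\le\bar z\cdot(w-\bar w)+\frac1\beta\log\langle e^{\beta z'\cdot w}\rangle_\circ+\frac{|w|^2}{2d}=:F_1+F_2+F_3 .$$

On $\mathcal E$, (3.2) and (3.3) give $a|z'|^2\le C\lambda^2\ell^{-3}$ throughout $\Sigma$, and $a|\bar z_r|^2\le\alpha\lambda+C\lambda^2\ell^{-2}$. These conditions involve only entries outside $B$. We replace $\mathbf 1_{\mathcal E}$ by their indicator and integrate over the entries in $B$. Apply Hölder's inequality with exponents $(1-2/p)^{-1},p,p$, where $p=\sqrt\ell$.

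*First factor.* By (3.1), its logarithm is at most
$$\frac{1+o(1)}2\,t^2\sum_{i\in B}\sum_r(\tau_i^{\,r}-\zeta_i^{\,r})^2\,a|\bar z_r|^2 .$$
This is at most $b$ times the right side of (3.6). It remains to bound the other two factors by $e^{Cb}$.

*Second factor.* For small $\lambda$ we have $pt\ge\beta$, so $e^{ptF_2}\le\langle e^{pt\,z'\cdot w}\rangle_\circ$ by Jensen's inequality. Since $pt\theta=o(1)$, (3.1) bounds its expectation by $\exp(Cb\,p^2t^2\lambda^2\ell^{-3})\le e^{Cb}$.

*Third factor.* Let $W$ be one coordinate of $w$. For real $v$, each of its $b$ summands has moment generating function $1+x_i\le e^{Cv^2}$, with $0\le x_i\le Cav^2e^{Cv^2}$. Using $\prod(1+x_i)-1\le(\sum x_i)\prod(1+x_i)$, we obtain
$$\mathbb Ee^{vW}\le1+Cab\,v^2e^{Cbv^2}.$$
Average over a centred Gaussian $v$ of variance $2pt/d$. As $bpt/d=o(1)$, this gives $\mathbb Ee^{ptW^2/d}\le1+Cab\,pt/d$. Independence of the patterns, and Cauchy-Schwarz in $r$, yield $\mathbb Ee^{ptF_3}\le e^{Cpt\alpha b}$. Its $p$-th root is at most $e^{Cb}$, because $t\alpha\le C$.

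This proves (3.6) for $T\ge\varepsilon$.

### 3.3 Blume-Emery-Griffiths model: down to zero temperature

When $\beta$ is large, the previous bound on $F_2$ fails, because the rest of the network may rearrange in response to the entries in $B$. We therefore keep these entries in the system and compare them with entries of correct neurons.

**Lemma 3.** *Let $1/q\le\delta\le1/12$ and $c_*=\frac12e^{8\delta}$. If $\phi_0,\dots,\phi_q\in[-\delta,\delta]$, then*
$$\frac1{q+1}\sum_{k=0}^q\exp\Big(\phi_k-\frac1q\sum_{j\ne k}(\phi_j+c_*\phi_j^2)\Big)\le1 .$$

*Proof.* Let $\bar\phi$ and $v$ be the averages of $\phi_j$ and $\phi_j^2$. The $k$-th exponent is
$$e_k=(1+1/q)(\phi_k-\bar\phi)-\frac{c_*}q\sum_{j\ne k}\phi_j^2\le2\delta .$$
Its average is $-c_*v$. Since $c_*\le1$, its last term has modulus at most $2v\le2\delta\sqrt v$. So the average of $e_k^2$ is at most $(1+3\delta)^2v$. Now use $e^x\le1+x+\frac12e^{2\delta}x^2$ for $x\le2\delta$. ∎

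Let $S=1$, and let $\langle\cdot\rangle_\tau$ denote the average under $\pi(\cdot\mid\sigma_B=\tau)$. Jensen's inequality gives $F\le\langle G(\sigma)-G(\bar\sigma)\rangle_\tau$. By convexity of $\psi$ and Jensen's inequality again,
$$e^{tF}\le\Big\langle\exp\sum_{i\in B}f_i\Big\rangle_\tau,\qquad f_i=t\sum_{\nu,r}z_r^\nu(\sigma)X_{i,r}^\nu(\tau_i^{\,r}-\zeta_i^{\,r}). \tag{3.7}$$
Let $B_*=\{i\in B:\tau_i\ne0\}$. Put $x_i^\nu=\tau_i\xi_i^\nu$ for $i\in B_*$, and $x_j^\nu=\zeta_j\xi_j^\nu$ for $j\in V_1\setminus B$. These variables are i.i.d. For $i\in B_*$ we have $f_i=\sum_\nu\varphi_i^\nu(x_i^\nu)$, where
$$\varphi_i^\nu(x)=t\Big(c_{i,1}z_1^\nu(\sigma)\,x+c_{i,2}z_2^\nu(\sigma)\,\frac{x^2-a}{\sqrt{1-a}}\Big).$$
Here $(c_{i,1},c_{i,2})$ is $(1,1)$ on $V_0$ and $(2,0)$ on $V_1$. We have $|\varphi_i^\nu|\le C/\ell$, so Lemma 3 applies with $q=\lceil\ell\rceil$ and $c_*=\frac12+o(1)$.

*Step 1: exchanging entries.* Assign to each $i\in B_*$ an ordered list $R_i$ of $q$ sites of $V_1\setminus B$. The $k=q|B_*|$ chosen sites must be distinct, and we denote the whole assignment by $R$. Define
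$$\Gamma_i=\frac1q\sum_{j\in R_i}\sum_\nu\big[\varphi_i^\nu(x_j^\nu)+c_*\varphi_i^\nu(x_j^\nu)^2\big]\quad(i\in B_*),\qquad\Gamma_i=t^2a|z(\sigma)|^2\quad(i\in B\setminus B_*).$$
Let $\langle\cdot\rangle_{\tau,R}$ be $\langle\cdot\rangle_\tau$ conditioned further on $\sigma_R=\zeta_R$. Its support is non-empty and deterministic.

On that support, $Y_r^\nu(\sigma)$ is a symmetric function of the values $x_j^\nu$, $j\in\{i\}\cup R_i$, for each $i\in B_*$. It does not depend on the entries in $B\setminus B_*$. Condition on the entries outside $B\cup R$, and on the unordered values of each free pattern in each group $\{i\}\cup R_i$. This fixes the measure $\langle\cdot\rangle_{\tau,R}$ and all the functions $\varphi_i^\nu$ on its support. The orderings remain uniform, and independent over groups and patterns. Lemma 3, together with (3.1) for $B\setminus B_*$, gives
$$\mathbb E'\Big\langle\exp\sum_{i\in B}(f_i-\Gamma_i)\Big\rangle_{\tau,R}\le1 .$$

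*Step 2: removing the conditioning.* Let $P=P(\sigma)=\{j\in V_1:\sigma_j=\zeta_j\}$. For $\Phi\ge0$ we have $\langle\mathbf 1\{R\subset P\}\Phi\rangle_\tau\le\langle\Phi\rangle_{\tau,R}$. Summing over all assignments,
$$\mathbb E'\Big\langle\sum_{R\subset P}\exp\sum_{i\in B}(f_i-\Gamma_i)\Big\rangle_\tau\le|V_1|^k .$$
On $\mathcal D$ we have $|P|\ge|V_1|-\rho\lambda N/4$, and $k\le qb=o(\rho\lambda N)$. So there are at least $((1-\rho)|V_1|)^k$ assignments inside $P$. Let $\bar\Gamma_i$ be the average of $\Gamma_i$ over them. Jensen's inequality gives
$$\mathbb E'\Big\langle\exp\sum_{i\in B}(f_i-\bar\Gamma_i)\Big\rangle_\tau\le(1-\rho)^{-qb}\le e^b. \tag{3.8}$$

*Step 3: bounding $\bar\Gamma_i$ on $\mathcal E$.* For $i\in B_*$, the quantity $\bar\Gamma_i$ is an average over $j\in P$. Let $\sigma'=\zeta\mathbf 1_P$, which belongs to $\mathcal B$. The linear part of $\bar\Gamma_i$ equals
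$$\frac t{|P|}\sum_rc_{i,r}\,z_r(\sigma)\cdot Y_r(\sigma').$$
By (3.3) and (3.4),
$$|z_r(\sigma)\cdot Y_r(\sigma')|\le d\,|z_r(\sigma)|\,|z_r(\sigma')|+C\theta\rho\ell\lambda N\le CN\lambda^2/\ell .$$
So the linear part is $O(1)$.

By (ii), the frequency in $P$ of each of the three values of $x_j^\nu$ is at most $1+o(1)$ times its probability. The quadratic part is therefore at most $\frac{1+o(1)}2t^2\sum_rc_{i,r}^2\,a|z_r(\sigma)|^2$.

Using (3.3), we conclude that $\bar\Gamma_i\le t^2\alpha\lambda+o(\ell)$ if $B\subset V_0$, and that $\bar\Gamma_i\le C\ell$ for every $i\in B$ in all cases. With (3.7) and (3.8), this proves (3.6) uniformly in $\beta$. The proof of Lemma 2 is complete. ∎

### 3.4 Loss of recall beyond the boundary

**Theorem 3.** *Let Assumption 1 hold, with $\lambda\le\lambda_0(S,\varepsilon)$, $T\ge0$ and $I(u,T)\le1-\varepsilon$. With probability at least $1-e^{-Q}$, the mean exit time from $\mathcal B$ is at most $\lambda^{\varepsilon/2}$ sweeps from every starting point. If $T=0$, then on the same event $\mathcal B$ contains no local minimum.*

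We use Kolmogorov's lower bound [17, Lemma 8.1]. Let $Z$ be a sum of independent centred variables bounded by $U$, with total variance $v$. For each $\delta>0$,
$$\mathbb P(Z>x)\ge e^{-(1+\delta)x^2/(2v)}, \tag{3.9}$$
provided $x/\sqrt v$ is large enough and $xU/v$ is small enough in terms of $\delta$.

*Proof.* Condition on cued patterns satisfying (i). Put $\bar\Delta=\Delta\max(1,\sqrt{u/2})$ and $\bar u=\min(u,2)$. Fix $\sigma\in\mathcal B$ and consider the sites $i\in V_0$ with $\sigma_i=0$. There are at least $N/2$ of them.

By (i), $M_\mu\le\kappa_2/\kappa_4+o(1)$ for every cued $\mu$. Dropping a non-negative self-interaction term, we see that moving $\sigma_i$ to $1/S$ increases $-H$ by at least
$$g_i=S^{-2}\big(Z_i-(1+o(1))\Delta\big),\qquad Z_i=\frac1d\sum_{\nu\notin\mathcal C}\big(SX_{i,1}^\nu Y_1^\nu(\sigma)+X_{i,2}^\nu Y_2^\nu(\sigma)\big).$$
When it is updated, the site leaves $0$ with probability at least $r_i=\frac12\min(1,e^{\beta g_i})$. At $\beta=\infty$ we take $r_i=\frac12\mathbf 1\{g_i>0\}$.

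Condition also on the entries at the active sites of $\sigma$. They determine $Y(\sigma)$, and the $Z_i$ become i.i.d. Assume that (3.3) and (3.4) hold for this $\sigma$.

By (3.4), at most $C\ell^{-3}/a$ uncued patterns have $\max_r|Y_r^\nu|>n$. With probability $1-o(1)$ they are all blank at $i$, and then they contribute $O(\rho\ell\lambda)=o(\Delta)$ to $Z_i$. The other patterns contribute an independent centred sum $Z'$ with terms bounded by $C\theta$. By (3.3), its variance is $(\bar u+o(1))\bar\Delta^2/(2\ell)$. For $\bar u\ge\varepsilon/8$ and $x\in[\varepsilon/8,2]$, (3.9) therefore gives
$$\mathbb P(Z'>x\bar\Delta)\ge\lambda^{x^2/\bar u+o(1)} .$$

We claim that $\mathbb Er_i\ge\lambda^{1-\varepsilon/2}$. If $u\ge1/(1-\varepsilon)$, take $x=1+\varepsilon/8$. Then $g_i>0$ on the events just described, and $x^2/\bar u\le1-2\varepsilon/3$.

Otherwise the hypothesis on $I$ forces $u<2T$ and $T\ge1/2$, and we have $\bar\Delta=\Delta$. Put $x=u/(2T)<1$. There are two cases.

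- If $x\ge\varepsilon/8$, then $\mathbb Er_i\ge\lambda^{x^2/u+(1-x)/T+o(1)}=\lambda^{I+o(1)}$.
- If $x<\varepsilon/8$, Chebyshev's inequality gives $Z'\ge-o(\Delta)$ with probability at least $1/2$. Hence $\mathbb Er_i\ge\lambda^{1/T+o(1)}$, and $1/T=I+x/(2T)\le1-7\varepsilon/8$.

This proves the claim. By Chernoff's bound, $\sum_ir_i\ge\lambda^{1-\varepsilon/2}N/4$ except with probability $\exp(-c\lambda^{1-\varepsilon/2}N)$. Since $|\mathcal B|\le e^{\lambda N}$, a union bound and Lemma 1 give this for all $\sigma\in\mathcal B$, with probability at least $1-e^{-Q}$.

Inside $\mathcal B$, the Hamming distance to $\zeta$ then has drift at least $\lambda^{1-\varepsilon/2}/4-\rho\lambda\ge\lambda^{1-\varepsilon/2}/5$ per update. Optional stopping bounds the mean exit time by $5(\rho\lambda N+1)\lambda^{\varepsilon/2-1}\le\lambda^{\varepsilon/2}N$ updates. At $T=0$, every $\sigma\in\mathcal B$ has a site with $g_i>0$, so it is not a local minimum. ∎

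**Remark 2 (Serial versus parallel recall).** Take $a=N^{-\gamma}$ with $0<\gamma<1/2$, and fixed $\alpha,\beta$ as in Theorem 1(a). Every set of $\lceil\lambda N^\gamma\rceil$ patterns is then held for a stretched exponential time. For a cue of one pattern, however, $u\to\infty$, and Theorem 3 applies. The same network thus holds many patterns together but cannot hold one alone, in the sense of $\mathcal B$.

## 4 Parallel processing in the high load regime: half-integer spin

When $0\notin\Omega$, every neuron has $|\sigma_i|\ge s_0:=1/(2S)$. The neurons outside the cue can no longer be switched off, and they amplify the crosstalk.

**Theorem 4.** *Let $S$ be a half-integer. There is $c_0=c_0(S,\varepsilon)>0$ with the following property. Let Assumption 1 hold, with $\lambda,\alpha\le c_0$, $K\ge2L$ and $\beta\alpha\ge\varepsilon$. With probability at least $1-C/N$, from every configuration, the mean time to reach $\mathcal X>c_0$ is at most $32S^2/\alpha$ sweeps.*

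In this section $m$ and $\xi_i$ are vectors indexed by the uncued patterns, and $V_0$ is again the set of sites in no cued support. Introduce the dual norms
$$\|v\|_*=\max(\|v\|_\infty,\sqrt a\,|v|),\qquad\|v\|=\sup_{\|v'\|_*\le1}a\,v\cdot v' .$$
Then $\mathcal X=\|m\|_*$ and $a|m|^2\le\mathcal X\|m\|$. Write $\Lambda(v)=\mathbb E|\xi_1\cdot v|$ for deterministic $v$.

**Lemma 4.** *We have $\Lambda(v)\ge\kappa_2\|v\|/4$. For each fixed set $V$ of sites, with probability at least $1-C/N$,*
$$\Big|\sum_{i\in V}|\xi_i\cdot v|-|V|\Lambda(v)\Big|\le\delta N\|v\|\quad\text{for all }v,\qquad\text{where }\delta=C(\sqrt\alpha+\sqrt\lambda).$$

*Proof.* Take a maximizer $v'$ in the definition of $\|v\|$, with $v_\nu v'_\nu\ge0$ for all $\nu$. By symmetry and independence of the entries,
$$\Lambda(v)\ge\mathbb E[(\xi_1\cdot v)\sin(\xi_1\cdot v')]=\sum_\nu v_\nu\,\mathbb E[\xi_1^\nu\sin(v'_\nu\xi_1^\nu)]\prod_{\nu'\ne\nu}\mathbb E\cos(v'_{\nu'}\xi_1^{\nu'}).$$
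The product is at least $1-a|v'|^2/2\ge1/2$, and $\sin x\ge x/2$ on $[0,1]$. This gives the first assertion.

Let $D$ be the supremum of the deviation over $\|v\|\le1$. Symmetrization and the contraction principle [17, Theorem 4.12], followed by Bernstein's inequality, give
$$\mathbb ED\le\frac4a\,\mathbb E\Big\|\sum_{i\in V}\xi_i\Big\|_*\le CN\Big(\sqrt{\frac{\log N}d}+\sqrt\alpha\Big).$$
For a supremum of sums of at most $N$ independent centred terms, each bounded by $U$ and of variance at most $v_0$, Talagrand's inequality [18] states that
$$\mathbb P\big(D>2\,\mathbb ED+C\sqrt{Nv_0x}+CUx\big)\le e^{-x}.$$
Here $|\xi_i\cdot v|\le\|\xi_i\|_*/a\le N/\sqrt d$, and $\mathbb E(\xi_i\cdot v)^2\le a|v|^2\le1/a$. Take $x=\log N$ and use $\log N/\sqrt d\le\sqrt\lambda$. ∎

*Proof of Theorem 4.* Let $J_{ij}=\xi_i\cdot\xi_j/(N\mathcal N_1)$. Condition on the cued patterns and apply Lemma 4 to $V_0$ and to its complement. By Chernoff's bound we may also assume
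$$|V_0^c|\le2\lambda N,\qquad K/4\le\sum_iJ_{ii}\le2K,\qquad\sum_{i\notin V_0}J_{ii}\le4\lambda K .$$
Define
$$h_i=\sum_{j\ne i}J_{ij}\sigma_j=\xi_i\cdot m-J_{ii}\sigma_i,\qquad\Psi=\frac1N\sum_i\sigma_ih_i=\mathcal N_1|m|^2-\frac1N\sum_iJ_{ii}\sigma_i^2 .$$
While $\mathcal X\le c_0$, we have $\Psi\le c_0\|m\|-s_0^2\alpha/4$.

Let $p_i$ be the mean of $\sigma_i$ after resampling. The expected increment of $\Psi$ in one update is
$$\frac2N\Big(\frac1N\sum_ip_ih_i-\Psi\Big).$$
For $i\in V_0$, the weight of level $s$ is $e^{\beta sh_i}$ times an even function of $s$. Since $x\tanh(\beta x)\ge(x-1/\beta)_+$ for $x\ge0$,
$$p_ih_i\ge(s_0|h_i|-1/\beta)_+\ge\vartheta\,(s_0|h_i|-1/\beta),\qquad\vartheta:=\varepsilon s_0^2/48 .$$
For $i\notin V_0$ we use $p_ih_i\ge-|h_i|$. Lemma 4 gives
$$\frac1N\sum_{i\in V_0}|h_i|\ge\frac{\Lambda(m)}2-\delta\|m\|-2\alpha,\qquad\frac1N\sum_{i\notin V_0}|h_i|\le2\lambda\Lambda(m)+\delta\|m\|+4\lambda\alpha .$$
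Combining these bounds with $1/\beta\le\alpha/\varepsilon$,
$$\frac1N\sum_ip_ih_i-\Psi\ge\Big(\frac{\vartheta s_0}2-2\lambda\Big)\Lambda(m)-(2\delta+c_0)\|m\|+\alpha\Big(\frac{s_0^2}4-\frac{3\vartheta}\varepsilon-4\lambda\Big).$$
For small $c_0$, the first two terms have non-negative sum by Lemma 4, and the last is at least $s_0^2\alpha/8$. So $\Psi$ has drift at least $s_0^2\alpha/(4N)$ per update while $\mathcal X\le c_0$.

One update changes $\mathcal X$ by at most $C/\sqrt d$. Hence, starting from $\mathcal X\le c_0$, we have $|\Psi|\le1$ up to and including the exit time. Optional stopping bounds the mean exit time by $8N/(s_0^2\alpha)$ updates, that is, by $32S^2/\alpha$ sweeps. ∎

*Proof of Theorem 1.* Assumption 1 and $K\ge2L$ hold for large $N$, and the rounding of $K$ and $L$ has a vanishing effect on $\lambda$, $u$ and $T$. Parts (a) and (b) follow from Theorems 2 and 3 with $\varepsilon$ small, noting that $\kappa_1/\kappa_2\ge1$. There are at most $K^L$ cues, and $L\log K/Q\to0$ when $\gamma<1/2$. This gives the simultaneous statement. Finally,
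$$\beta\alpha=\frac{S^2\kappa_2^2}{2(1+S^2)\kappa_4}\,\frac uT$$
does not depend on $\lambda$, so Theorem 4 gives (c). ∎

## 5 Conclusions and outlooks

The fully connected GS network of integer spin can hold a diverging, prescribed set of patterns at linear storage. For fixed small $\lambda$, Theorem 2 allows this set to have size of order $N/(\log N)^{10}$. The $\eta$-dependent term, which competes with multitasking at low load [6], is here what keeps the unused neurons silent. Without a silent state, in the regime of Theorem 4, the uncued patterns soon acquire a macroscopic overlap or a macroscopic share of the energy.

Graded response has a cost in this regime. Both the critical load and the critical temperature decay as $S^{-2}$. The recalled neurons also saturate, so the state displays the signs and supports of the cued patterns but not their grades.

Several questions remain open.

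- The lifetime bound starts from local equilibrium. We have not proved relaxation to it from $\zeta$ or from a corrupted cue.
- Theorem 3 excludes recall at relative accuracy $\ell^{-6}$. It does not exclude more distant metastable states.
- Recall at exactly zero temperature is proved only for $S=1$, because Section 3.3 needs wrong and correct active neurons to have the same modulus.
- The phase boundary for $\lambda$ of order one, and the finite connectivity regime, are not covered.

## Appendix A. Proof of Lemma 1

**Parts (i) and (ii).** A site lies in $V_1$ with probability $\lambda(1+O(\lambda))$, and in $V_2$ with probability at most $\lambda^2$. For (ii) we condition on cued patterns satisfying (i).

Each count claimed to be close to its mean is binomial, with mean at least $c\lambda d$. A relative deviation $\ell^{-2}$ has probability at most $2\exp(-c\lambda d\ell^{-4})$. Bernstein's inequality gives the same bound for the event $|Y_r^\nu(\zeta)|>n/2$, since the variance is at most $2\lambda d$.

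The upper bounds claimed for $|V_2|$, $|A_\nu|$ and $|A_\nu\cap V_2|$ are at least twice the corresponding means, and at least $b$. Each therefore fails with probability at most $e^{-cb}$. There are $O(N)$ events in all, and $\log N=o(b)$.

**Part (iii).** Condition on the cued patterns, so that $\mathcal B$ is deterministic and $|\mathcal B|\le\exp(2\rho\ell\lambda N)$. Fix $\sigma\in\mathcal B$ and $r$. The variables $W_\nu=Y_r^\nu(\sigma)-Y_r^\nu(\zeta)$ are independent and centred, with variance at most $4\rho\lambda d\le n$. Bernstein's inequality gives
$$\mathbb P(|W_\nu|>x)\le2e^{-c\min(x^2/n,\,x)} .$$
For a smaller constant $c$, it follows that
$$\mathbb E\,e^{c\min(W_\nu^2,\,4n^2)/n}\le2,\qquad\mathbb E\,e^{c|W_\nu|\mathbf 1\{|W_\nu|>n/2\}}\le1+1/N .$$
Apply the exponential Markov inequality and take a union bound over $\mathcal B$. Except with probability $e^{-\rho\ell\lambda N}\le e^{-b}$, every $\sigma\in\mathcal B$ satisfies
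$$\sum_\nu\min(W_\nu^2,4n^2)\le Cn(K+\rho\ell\lambda N)\le Cn\bar\alpha N,\qquad\sum_\nu|W_\nu|\mathbf 1\{|W_\nu|>n/2\}\le C\rho\ell\lambda N .$$
The first bound gives (3.2), because $d\,|z_r^\nu(\sigma)-z_r^\nu(\zeta)|\le\min(|W_\nu|,2n)$. The second gives (3.4). Indeed, by (ii), $|Y_r^\nu(\sigma)|>n$ implies $|W_\nu|>n/2$ and $|Y_r^\nu(\sigma)|\le2|W_\nu|$.

It remains to prove (3.3). For $x\le n$ we have $\mathbb P(|Y_r^\nu(\zeta)|>x)\le2e^{-cx^2/(\lambda d)}$. So the independent variables $\min(Y_r^\nu(\zeta)^2,n^2)$ are sub-exponential on the scale $C\lambda d$, with mean $(1+O(\ell^{-2}))\lambda d$. By Bernstein's inequality, except with probability $2e^{-b}$, their sum is
$$(1+O(\ell^{-2}))(K-L)\lambda d+O\big(\lambda d(\sqrt{Kb}+b)\big).$$
Both $L$ and $b$ are at most $\bar\alpha N/\ell^2$. Multiplying by $a/d^2$ gives (3.3) at $\zeta$. The triangle inequality and (3.2) extend it to all of $\mathcal B$. ∎
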